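\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Laws of $H_0$ Persistence Images Determine Shapes\\ with Gaussian Noise in Dimension Two and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $H_0$ persistence diagram of a point cloud is the unordered list of edge lengths of its minimum spanning tree. Adams et al.\ found that \emph{persistence images} of these diagrams separate noisy samples of a cube, a circle, a sphere, and a torus, although all four shapes are connected. We prove that, in law, these diagrams retain the entire sampling distribution. Let $d\ge2$, and consider two real-analytic probability densities on $\bR^d$ that tend to zero at infinity. If the $H_0$ diagrams of $n$ independent points have the same law under both densities for infinitely many $n$, then the densities differ by an isometry. The same holds for persistence images with a positive weighting function and at least $2n-2$ pixels. In particular, every probability measure on $\bR^d$ observed with isotropic Gaussian noise of a fixed level is determined up to isometry. No genericity is assumed. For a given non-congruent pair of such densities, one pixel suffices if the weighting function is generic. Examples show that no fixed sample size works for all pairs, that the statement fails in $\bR^8$ without noise, and that mean $H_0$ images do not determine smooth densities. The results are qualitative and give no bound on the sample size.
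\vskip1ex
\noindent\textbf{Keywords:} topological data analysis, persistence images, minimum spanning trees, identifiability, inverse problems
\end{abstract}

\section{Introduction}\label{sec:intro}

Persistent homology summarizes a point cloud by a \emph{persistence diagram} (PD) in each homological dimension. \citet{adams} turned a PD into a vector, its \emph{persistence image} (PI), and proved that this step is stable. Stability guarantees that similar inputs give similar vectors. Classification and parameter inference need a statement in the other direction: different sources of data should give different vectors, at least statistically.

The first experiment of \citet{adams} raises this issue in a sharp form. They sample six shapes in $\bR^3$ with Gaussian noise, and they recover the shape class with accuracy between $92.7\%$ and $96.0\%$ from $H_0$ PIs alone. Four of the six shapes are connected, so the $H_0$ of the shapes does not account for this. Moreover, the $H_0$ PD of $n$ points consists of only $n-1$ numbers. It does not record which points a merge involves, and it records no angle. Every such diagram is also the diagram of $n$ collinear points. This suggests the following question.

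\vspace{0.5em}
\noindent\textbf{Problem Statement:} Is a distribution on $\bR^d$ determined, up to isometry, by the laws of the PIs of its samples when
\begin{enumerate}[label=(\roman*)]
\item only homological dimension zero is used,
\item the sample points carry no labels and are perturbed by Gaussian noise, and
\item nothing is assumed about the shape being sampled?
\end{enumerate}

We answer this question affirmatively for every $d\ge2$. Theorem~\ref{thm:main} states that \emph{two real-analytic densities on $\bR^d$ that tend to zero at infinity either differ by an isometry, or give different laws of $H_0$ PDs at every sufficiently large sample size $n$.} Theorem~\ref{thm:images} transfers this to PIs with a positive weighting function and at least $2n-2$ pixels. It also shows that a single pixel suffices for a generic weighting function, where the generic set depends on the two densities. Gaussian noise turns any probability measure into a density of this kind, so Theorem~\ref{thm:noise} settles the problem above. In the language of clustering, the merge heights of single linkage determine a noisy distribution in law.

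The proof has four steps.
\begin{enumerate}
\item We study samples with a few very short edges. One short edge and two short edges give two operators, whose commutators generate an infinite family. This family recovers the joint law of the edge lengths and the \emph{values of the density} at the sample points.
\item Difference quotients across a short edge recover inner products of gradients of any functions already recovered.
\item The common level sets of all these functions are equidistant. This yields a center, and the distance from each sample point to it.
\item Distances to a center, together with the edge lengths, force certain tightly packed point clouds to be rigid. These clouds are plentiful enough to compare the two densities point by point.
\end{enumerate}

These are identifiability results. They concern laws, so they do not promise that one image of one sample reveals the shape. They also do not predict the accuracy at a given $n$.

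We discuss earlier work in \S\ref{sec:related} and fix notation in \S\ref{sec:background}. In \S\ref{sec:images} we recall PIs and show when they determine an $H_0$ PD. The main theorems are proved in \S\ref{sec:ident}, with one construction deferred to Appendix~\ref{app:rigid}. Three examples in \S\ref{sec:examples} mark the limits of the results.

\section{Related Work}\label{sec:related}

By the reconstruction theorem of \citet{gromov}, the laws of the distance matrices of finite samples determine a metric measure space. \citet{blumberg} replaced distance matrices by barcodes and proved that the resulting laws are stable. \citet{gomez} studied the discriminating power of these laws and of their supports, with computations for spheres, surfaces of constant curvature, and metric graphs. For $n=2$ the law of the $H_0$ PD is the distance distribution, which is not a complete invariant \citep{needham}. The means of random PDs are studied by \citet{chazal}.

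Known inverse theorems for point clouds use more data than we allow. \citet{solomon} recover geometry from the diagrams of many small subsets, each labeled by the subset that produced it. \citet{beers} show that a generic point cloud is determined by its Vietoris--Rips barcodes in all homological dimensions if its graph of critical edges is globally rigid. For $H_0$ this graph is a tree, so that approach is unavailable.

The usual large-sample limits lose most of the geometry. The leading asymptotics of power-weighted minimum spanning trees depend on a density $f$ only through integrals of powers of $f$ \citep{steele}. Thermodynamic limits of \v{C}ech Betti numbers depend only on the law of $f(X)$ for $X\sim f$ \citep{vishwanath}, and limiting Euler characteristic curves determine exactly that law \citep{fleckenstein}. These limits are unchanged by volume-preserving rearrangements of $f$. We know of no published result that determines a nonparametric class of distributions on $\bR^d$, $d\ge2$, up to isometry from the $H_0$ PDs of independent samples.

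Several parts of our proof have precedents. The argument in \S\ref{sec:center} is modeled on the link between algebras of functions and equidistant partitions \citep{mendes}, and on the fact that an equidistant foliation of Euclidean space has an affine leaf \citep{boltner}. We prove the version we need directly. Lemma~\ref{lem:witness} is a dimension count of the kind used by \citet{sontag} and \citet{amir}. The construction in Appendix~\ref{app:rigid}, which puts each new point in the deepest available pocket, resembles the sphere deposition model of \citet{bennett}.

\section{Background on Persistent Homology}\label{sec:background}

Let $x=(x_1,\ldots,x_k)\in(\bR^d)^k$. For $t\ge0$, let $G_t(x)$ be the graph on $\{1,\ldots,k\}$ that joins $i$ and $j$ when $|x_i-x_j|\le t$. Its clique complex is the Vietoris--Rips complex at scale $t$. All $H_0$ features are born at scale zero, and the finite death times are
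\[
\ell_j(x)=\min\{t: G_t(x)\text{ has at most }k-j\text{ components}\},\qquad 1\le j\le k-1.
\]
We identify the $H_0$ PD with the nondecreasing list $\ell(x)=(\ell_1(x),\ldots,\ell_{k-1}(x))$, which is empty for $k=1$. It is the list of edge lengths of a minimum spanning tree. We use two elementary facts.

\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} The map $\ell$ is continuous, semialgebraic, and invariant under permutations and isometries. Repeating a point of $x$ prepends a zero to $\ell(x)$.
\item\label{L2} Let $r>0$, and suppose all entries of $\ell(x)$ are less than $r$. Then the largest entry of $\ell(x,y)$ equals $r$ if and only if $\min_i|y-x_i|=r$. In that case $\ell(x,y)=(\ell(x),r)$.
\end{enumerate}
For \ref{L1}, note that $\ell_j$ is the minimum, over forests with $j$ edges, of the longest edge. For \ref{L2}, note that $G_t(x)$ is already connected for some $t<r$, and that $y$ is isolated until scale $\min_i|y-x_i|$.

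Let $\cF_d$ be the set of real-analytic probability densities on $\bR^d$ that tend to zero at infinity. A density $f\in\cF_d$ is bounded, its level sets are Lebesgue null, and $\{f\ge t\}$ is compact for $t>0$. We write $\cL_n(f)$ for the law of $\ell(X_1,\ldots,X_n)$, where the $X_i$ are independent with density $f$. Two measures or densities are \emph{congruent} if an isometry of $\bR^d$ carries one to the other.

We need one result from tame geometry. Let $E\subset\bR\times\bR^N$ be a subset of a compact box. Suppose $E$ is defined by a finite Boolean combination of inequalities between functions that are real-analytic near the box. Then the volume of the slice $E_t$ is a polynomial in globally subanalytic functions of $t$ and their logarithms \citep{comte}. It is therefore definable in $\bR_{\mathrm{an},\exp}$, which is o-minimal \citep{dries}. We use only the following consequence.

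\begin{enumerate}[label=(V)]
\item\label{V} If $D(t)$ is the difference of two such volume functions, then $\{D>0\}$ and $\{D<0\}$ are finite unions of points and intervals.
\end{enumerate}

\section{Persistence Images}\label{sec:images}

For $H_0$, \citet{adams} use one-dimensional images, and we do the same. Let $g_t$ be the Gaussian density on $\bR$ with mean $t$ and variance $\sigma^2>0$. A \emph{weighting function} is a continuous function $w\colon[0,\infty)\to[0,\infty)$ with $w(0)=0$. We call it \emph{positive} if $w(t)>0$ for $t>0$. An example is their choice $w(t)=\min\{t/b,1\}$, with $b>0$ fixed. A \emph{grid} is a finite family of bounded intervals, called pixels, with nonempty and disjoint interiors.

\begin{definition}
The \emph{persistence surface} of $\ell=(\ell_1,\ldots,\ell_{n-1})$ is $\rho_\ell=\sum_j w(\ell_j)g_{\ell_j}$. Its \emph{persistence image} is the vector $I(\ell)$ with entries $I(\ell)_P=\int_P\rho_\ell$, one for each pixel $P$.
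\end{definition}

\begin{lemma}\label{lem:pixels}
If $w$ is positive and the grid has at least $2n-2$ pixels, then $I$ is injective on nondecreasing lists of $n-1$ positive numbers.
\end{lemma}

\begin{proof}
Suppose $I(\ell)=I(\ell')$. Then $\rho_\ell-\rho_{\ell'}$ has a zero in the interior of every pixel. We can write
\[
(\rho_\ell-\rho_{\ell'})(s)=e^{-s^2/2\sigma^2}\sum_t c_t\,e^{st/\sigma^2},
\]
where $t$ runs over the at most $2n-2$ distinct entries of the two lists. Here $c_t$ is a nonzero multiple of the difference of the two multiplicities of $t$. By Rolle's theorem, a nontrivial combination of $m$ distinct real exponentials has at most $m-1$ real zeros. Hence every $c_t$ is zero.
\end{proof}

\section{Identifiability from Persistence Diagrams and Images}\label{sec:ident}

Throughout \S\ref{sec:values}--\ref{sec:center} we assume that $d\ge2$, that $f,h\in\cF_d$, and that the set
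\[
\cN=\{n\ge2:\cL_n(f)=\cL_n(h)\}
\]
is infinite. We show that more and more data attached to the sample points have the same joint law with $\ell$ under $f$ and under $h$. In \S\ref{sec:rigid}--\ref{sec:theorems} we deduce that $f$ and $h$ are congruent.

\subsection{Recovering the values of the density}\label{sec:values}

For variables $\zeta=(\zeta_1,\ldots,\zeta_k)$, put $e_k=\zeta_1\cdots\zeta_k$ and $\pi_a=\sum_i\zeta_i^a$ for $a\ge1$. Let $\cP_k$ be the space of symmetric polynomials in $\zeta$ that are divisible by $e_k$. It is spanned by the products $e_k\pi_{a_1}\cdots\pi_{a_s}$ with $s\ge0$. For $Q\in\cP_k$, write $Q[f](x)=Q(f(x_1),\ldots,f(x_k))$. Since $f$ is bounded, $|Q[f]|$ is at most a constant times $\prod_if(x_i)$.

Call $Q$ \emph{matched} if
\begin{equation}\label{eq:matched}
\int\varphi(\ell(x))\,Q[f](x)\,dx=\int\varphi(\ell(x))\,Q[h](x)\,dx
\end{equation}
for all bounded Borel functions $\varphi$. This is an equality of finite signed measures, so it suffices to check it for bounded continuous $\varphi$. By hypothesis, $e_n$ is matched for $n\in\cN$.

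Define $C_a\colon\cP_{k+a}\to\cP_k$ by
\[
(C_aQ)(\zeta)=\sum_{i=1}^kQ\bigl(\zeta,\zeta_i^{(a)}\bigr),
\]
where $\zeta_i^{(a)}$ denotes $a$ copies of $\zeta_i$. Directly from the definition,
\begin{equation}\label{eq:product}
(C_aC_bQ)(\zeta)=\sum_{i,j=1}^kQ\bigl(\zeta,\zeta_i^{(a)},\zeta_j^{(b)}\bigr)+a\,(C_{a+b}Q)(\zeta).
\end{equation}
These operators therefore satisfy the Witt relations $C_aC_b-C_bC_a=(a-b)C_{a+b}$.

\begin{lemma}\label{lem:collapse}
Every $C_a$ takes matched polynomials to matched polynomials.
\end{lemma}

\begin{proof}
Let $a\in\{1,2\}$, let $Q\in\cP_{k+a}$ be matched, and let $\varphi$ be bounded and continuous on $\bR^{k-1}$. Apply \eqref{eq:matched} to $k+a$ points with the test function
\[
\epsilon^{-ad}\,\mathbf 1\{\ell_a\le\epsilon\}\,\varphi(\ell_{a+1},\ldots,\ell_{k+a-1}),
\]
and let $\epsilon\to0$. The indicator says that $G_\epsilon$ has at most $k$ components. If it has fewer than $k$, then it contains a forest with $a+1$ edges. Such configurations contribute $O(\epsilon^d)$.

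Split the remaining integral according to the partition into $k$ components. Choose a root in each block, and write every other point of the block as its root plus $\epsilon u$, where $|u|\le2$. The Jacobian cancels $\epsilon^{-ad}$. The integrand is at most a constant times the product of $f$ over the roots. When the roots are distinct, different blocks are not joined for small $\epsilon$, and by \ref{L1} the argument of $\varphi$ converges to the PD of the roots. Thus dominated convergence applies.

Let $\omega$ be the volume of the unit ball. For $a=1$ there are $\binom{k+1}2$ partitions, and the limit is
\[
\tfrac12(k+1)\,\omega\int\varphi(\ell)\,(C_1Q)[f].
\]
The same computation applies to $h$, so $C_1Q$ is matched.

For $a=2$, let $\theta$ be the probability that two independent uniform points $U,V$ of the unit ball satisfy $|U-V|\le1$. There are $(k+2)(k+1)k(k-1)/8$ partitions with two pairs, and for each the variables $u$ range over a set of volume $\omega^2$. There are $(k+2)(k+1)k/6$ partitions with a triple. A triple is connected when at least two of its three edges are present, so the corresponding volume is $\omega^2(3-2\theta)$. The limit is therefore $(k+2)(k+1)\,\omega^2\int\varphi(\ell)\,\widetilde Q[f]$, where by \eqref{eq:product}
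\[
\widetilde Q=\frac18\sum_{i\ne j}Q(\zeta,\zeta_i,\zeta_j)+\frac{3-2\theta}{6}\,C_2Q
=\frac18\,C_1C_1Q+\frac{3-4\theta}{12}\,C_2Q.
\]
So $\widetilde Q$ is matched.

We claim that $\theta<3/4$. The variable $|U|^d$ is uniform on $[0,1]$, and $|U|^2\ge|U|^d$ because $d\ge2$. Hence the event $\{U\cdot V<0,\ |U|^2+|V|^2>1\}$ has probability at least $1/4$, and on it $|U-V|>1$. The event $\{U\cdot V>0,\ |U-V|>1\}$ also has positive probability, as nearly orthogonal vectors of nearly unit length show. This proves the claim.

Since $C_1C_1Q$ is matched, so is $C_2Q$. The remaining cases follow by induction from $C_aC_1-C_1C_a=(a-1)C_{a+1}$.
\end{proof}

\begin{rem}
For $d=1$ we have $\theta=3/4$, and the coefficient of $C_2$ vanishes. This is why our proof requires $d\ge2$.
\end{rem}

\begin{lemma}\label{lem:allpolys}
For every $k\ge1$, every $Q\in\cP_k$ is matched.
\end{lemma}

\begin{proof}
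Fix $n\in\cN$. We first show that $e_k\pi_{a_1}\cdots\pi_{a_s}$ is matched whenever $k+a_1+\cdots+a_s=n$. We use induction on $s$, for all $k$ at once. The case $s=0$ is the hypothesis. For the inductive step, observe that
\[
C_a\bigl(e_{k+a}\pi_{a_1}\cdots\pi_{a_s}\bigr)=e_k\sum_{i=1}^k\zeta_i^a\prod_{j=1}^s\bigl(\pi_{a_j}+a\zeta_i^{a_j}\bigr).
\]
The right side is $e_k\pi_a\pi_{a_1}\cdots\pi_{a_s}$ plus a combination of products of the same degree with at most $s$ power sums. Lemma~\ref{lem:collapse} completes the induction.

Now let $Q=e_k\pi_{a_1}\cdots\pi_{a_s}$ have arbitrary degree $q$, and let $J\subset\bR^{k-1}$ be a bounded box. For $t>0$ put
\[
V_f(t)=\int\mathbf 1\{\ell(x)\in J\}\;\mathbf 1\Bigl\{\sum_if(x_i)>t\Bigr\}\,Q[f](x)\,dx,
\qquad D=V_f-V_h.
\]
The function $D$ is bounded and vanishes for large $t$. If $m\ge1$ and $q+m\in\cN$, then $Q\pi_1^m$ is matched, so
\begin{equation}\label{eq:moments}
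\int_0^\infty t^{m-1}D(t)\,dt=0.
\end{equation}
This holds for infinitely many $m$.

Fix $t_0>0$. For $t\ge t_0$, the domain of integration in $V_f(t)$ lies in a fixed compact set, because some $x_i$ satisfies $f(x_i)\ge t_0/k$ and $\ell(x)$ is bounded. Writing $V_f$ and $V_h$ as volumes under graphs, we see that \ref{V} applies to $D$ on $[t_0,\infty)$.

Suppose $D$ is not zero almost everywhere, and let $T>0$ be the supremum of its essential support. By \ref{V}, $D$ has a constant nonzero sign on some interval $(T-\delta,T)$ with $0<\delta<T$. This interval contributes at least $c\,(T-\delta/2)^{m-1}$ in absolute value to \eqref{eq:moments}, with $c>0$ independent of $m$. The rest contributes $O((T-\delta)^m)$. This is a contradiction for large $m$.

Hence $D=0$ almost everywhere. Letting $t\to0$ gives \eqref{eq:matched} for $\varphi=\mathbf 1_J$. Boxes determine finite measures, so $Q$ is matched.
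\end{proof}

\subsection{Recovering inner products of gradients}\label{sec:gradients}

Let $Z=Z_1\sqcup Z_2$ be the disjoint union of two copies of $\bR^d$. Let $F\colon Z\to\bR$ equal $f$ on $Z_1$ and $h$ on $Z_2$. For smooth functions on $Z$, write $\Gamma(\alpha,\beta)=\nabla\alpha\cdot\nabla\beta$.

Let $A=(\alpha_1,\ldots,\alpha_m)$ be a list of real-analytic functions on $Z$ with $\alpha_1=F$. A \emph{test function} is a continuous function $\Phi$ on $[0,\infty)^{k-1}\times(\bR^m)^k$ which, for some $t>0$, vanishes whenever one of its $k$ vector arguments has first coordinate less than $t$. Call $A$ \emph{matched} if, for all $k\ge1$ and all test functions, the integral
\[
\int\Phi\bigl(\ell(x),A(x_1),\ldots,A(x_k)\bigr)\,dx
\]
has the same value over $Z_1^k$ and over $Z_2^k$. The integrand has compact support.

The list $(F)$ is matched. Indeed, consider the image of $\prod_iF(x_i)\,dx$ under the map $x\mapsto(\ell(x),F(x_1),\ldots,F(x_k))$. On each copy this is a probability measure that is symmetric and compactly supported in the last $k$ variables. By Lemma~\ref{lem:allpolys} and polynomial approximation, the two measures agree. Now integrate $\Phi/e_k$.

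\begin{lemma}\label{lem:gamma}
If $A$ is matched, then so is the list obtained by appending all the functions $\Gamma(\alpha_a,\alpha_b)$.
\end{lemma}

\begin{proof}
Let $W(x)$ be a product of factors of the form $\Gamma(\alpha_a,\alpha_b)(x_i)$. We claim that $\int\Phi\,W$ has the same value on both copies, for all $k$ and all test functions $\Phi$ for $A$. We use induction on the number of factors, starting from $W=1$.

Fix $k$, a test function $\Phi$ with threshold $t$, a product $W$, and indices $i,a,b$. Let $\chi(s)=\max\{1-s,0\}$. Choose $\Theta\in C_c(\bR^m)$ such that $\Theta(\xi)=\xi_a\xi_b$ at all vectors $\xi=DA(x)u$ with $x\in Z$, $F(x)\ge t$, and $|u|\le1$. Apply the inductive hypothesis to the $k+1$ points $x_1,\ldots,x_k,y$, with the same $W$ and with
\[
\epsilon^{-d}\,\chi(\ell_1/\epsilon)\;
\Phi\bigl(\ell_2,\ldots,\ell_k,A(x_1),\ldots,A(x_k)\bigr)\;
\Theta\Bigl(\frac{A(y)-A(x_i)}{\epsilon}\Bigr).
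\]
For small $\epsilon$ this is a test function, because the last factor forces $F(y)\ge t/2$.

Split the integral according to the closest pair of points, which is unique almost everywhere. Write the difference of that pair as $\epsilon u$. After this substitution the integrands are uniformly bounded and supported in a fixed compact set.

If the pair is not $\{x_i,y\}$, then $x_i$ and $y$ converge to two different integration variables as $\epsilon\to0$. Since level sets of $F$ are null, these variables have different values of $F$ almost everywhere. The factor $\Theta$ then vanishes for small $\epsilon$, so this part tends to zero.

If the pair is $\{x_i,y\}$, with $y=x_i+\epsilon u$, then the limit is
\[
\int\Phi\,W\int\chi(|u|)\,\bigl(\nabla\alpha_a(x_i)\cdot u\bigr)\bigl(\nabla\alpha_b(x_i)\cdot u\bigr)\,du\,dx
=c_d\int\Phi\,W\,\Gamma(\alpha_a,\alpha_b)(x_i)\,dx,
\]
where $c_d=\int\chi(|u|)u_1^2\,du>0$. This proves the claim.

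Finally, let $\Psi$ be a test function for the longer list, with threshold $t$. Let $\Phi_0$ be a continuous cutoff that equals $1$ when all $F(x_i)\ge t$ and equals $0$ when some $F(x_i)\le t/2$. The arguments of $\Psi$ range over a compact set when all $F(x_i)\ge t/2$. Approximate $\Psi$ uniformly there by polynomials, multiply by $\Phi_0$, and apply the claim.
\end{proof}

Let $\cA$ be the smallest vector space of functions on $Z$ that contains $F$ and is closed under $\Gamma$. Its elements are real-analytic. For $x,x'\in Z$, write
\[
x\sim x'\quad\text{if}\quad\alpha(x)=\alpha(x')\ \text{ for all }\alpha\in\cA.
\]

\begin{lemma}\label{lem:partner}
Let $k\ge1$, and let $U\subset Z_2$ be open with null complement. For almost every $x\in Z_1^k$ there is $x'\in U^k$ with $\ell(x')=\ell(x)$ and $x_i'\sim x_i$ for all $i$.
\end{lemma}

\begin{proof}
Iterating Lemma~\ref{lem:gamma} gives increasing matched lists whose union $A_\infty$ spans $\cA$. Consider the continuous map
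\[
x\mapsto\bigl(\ell(x),A_\infty(x_1),\ldots,A_\infty(x_k)\bigr)
\]
into a countable product of lines. The images of $\prod_iF(x_i)\,dx$ from the two copies have the same finite-dimensional marginals, so they are equal. The image of $U^k$ is $\sigma$-compact and has full measure. Almost every $x\in Z_1^k$ is therefore mapped into it, since $f>0$ almost everywhere.
\end{proof}

\subsection{Recovering distances to a center}\label{sec:center}

We next show that the relation $\sim$ propagates along straight lines.

\begin{lemma}\label{lem:lines}
If $x\sim x'$ and $\alpha\in\cA$, then $x+t\nabla\alpha(x)\sim x'+t\nabla\alpha(x')$ for all $t\in\bR$.
\end{lemma}

\begin{proof}
Near $\{0\}\times Z$, the method of characteristics gives a smooth solution $u(t,x)$ of
\[
\partial_tu+\tfrac12|\nabla u|^2=0,\qquad u(0,\cdot)=\alpha,
\]
and it satisfies $\nabla u(t,x+t\nabla\alpha(x))=\nabla\alpha(x)$. Consider the smooth functions near $\{0\}\times Z$ whose $t$-derivatives of all orders at $t=0$ belong to $\cA$. This class is closed under $\partial_t$ and $\Gamma$. It contains $u$, by repeated differentiation of the equation. Hence it is closed under $L=\partial_t+\Gamma(u,\cdot)$.

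For $\beta\in\cA$, the chain rule gives
\[
\frac{d^j}{dt^j}\Big|_{t=0}\beta\bigl(x+t\nabla\alpha(x)\bigr)=(L^j\beta)(0,x).
\]
The right side is an element of $\cA$ evaluated at $x$. So $\beta(x+t\nabla\alpha(x))$ and $\beta(x'+t\nabla\alpha(x'))$ have the same Taylor series at $t=0$. Both are real-analytic on $\bR$, so they are equal.
\end{proof}

Put $N_x=\{\nabla\alpha(x):\alpha\in\cA\}$. Its dimension is the maximal rank of a Gram matrix $(\Gamma(\alpha_a,\alpha_b)(x))_{a,b}$, and so it is the same at equivalent points. Call $x$ \emph{regular} if $F(x)>0$ and $\dim N_x$ is maximal among the points of its copy. By analyticity, the regular points form an open set with null complement.

Lemma~\ref{lem:partner} with $k=1$ gives equivalent regular points $x_0\in Z_1$ and $x_0'\in Z_2$. The maximal dimension is therefore the same number $m$ in both copies, and every point equivalent to a regular point is regular.

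The class of a regular point $y$ is closed and lies in a positive level set of $F$, so it is compact. Choose $\alpha_1,\ldots,\alpha_m\in\cA$ with independent gradients at $y$. Near $y$ these gradients span the gradients of all elements of $\cA$, so every element of $\cA$ is locally a function of $\alpha_1,\ldots,\alpha_m$. Thus each regular class is a compact submanifold of codimension $m$, with normal space $N_y$ at $y$. It may be disconnected or finite.

\begin{lemma}\label{lem:equidistant}
Every regular class $K$ meets both copies. Let $d_K^-(x)$ and $d_K^+(x)$ be the least and greatest distances from $x$ to the points of $K$ in the same copy as $x$. Then $d_K^\pm(x)=d_K^\pm(x')$ for all regular $x\sim x'$.
\end{lemma}

\begin{proof}
We first show that if $y$ and $y+v$ are regular and $v\in N_y$, then $v\in N_{y+v}$. Write $v=\nabla\alpha(y)$. By Lemma~\ref{lem:lines}, the map $z\mapsto z+t\nabla\alpha(z)$ sends the class of $y$ into the class of $y+tv$. For small $t$ the point $y+tv$ is regular and the differential $I+tD^2\alpha(y)$ is invertible. It therefore maps $N_y^\perp$ onto $N_{y+tv}^\perp$. For $\xi\in N_y^\perp$ we have
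\[
v\cdot\bigl(\xi+tD^2\alpha(y)\xi\bigr)=v\cdot\xi+\tfrac t2\,\nabla\Gamma(\alpha,\alpha)(y)\cdot\xi=0.
\]
Hence $v\in N_{y+tv}$ for small $t$. For any $\alpha_1,\ldots,\alpha_m\in\cA$, the product $v\wedge\nabla\alpha_1\wedge\cdots\wedge\nabla\alpha_m$ thus vanishes at $y+tv$ for small $t$, and by analyticity for all $t$. Choosing the $\alpha_a$ so that their gradients form a basis of $N_{y+v}$ gives $v\in N_{y+v}$.

Now let $x\sim x'$ be regular, and suppose $K$ meets the copy of $x$. Let $z$ be a nearest or a farthest point of $K$ in that copy. Then $x-z\in N_z$, and so $z-x\in N_x$ by the first paragraph. Write $z-x=\nabla\alpha(x)$, and put $z'=x'+\nabla\alpha(x')$. Lemma~\ref{lem:lines} gives $z'\in K$, and
\[
|z'-x'|^2=\Gamma(\alpha,\alpha)(x')=\Gamma(\alpha,\alpha)(x)=|z-x|^2.
\]
Applied to $x_0$ and $x_0'$, in one order or the other, this shows that $K$ meets both copies. In general it gives $d_K^-(x')\le d_K^-(x)$ and $d_K^+(x')\ge d_K^+(x)$. Exchanging $x$ and $x'$ gives equality.
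\end{proof}

\begin{lemma}\label{lem:radial}
After translating $f$ and $h$ separately, the following holds. For every $k\ge1$ and every $x\in(\bR^d)^k$ there is $x'\in(\bR^d)^k$ such that
\[
\ell(x')=\ell(x),\qquad |x_i'|=|x_i|,\qquad h(x_i')=f(x_i)\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Fix a regular class $K$. On each copy, $(d_K^+)^2$ is strictly convex and tends to infinity. It therefore has unique minimizers $c_1\in Z_1$ and $c_2\in Z_2$. By Lemma~\ref{lem:equidistant}, $d_K^+$ takes the same set of values on the regular points of the two copies. Regular points are dense, so the two minima are equal.

Choose regular points $y_j\to c_1$, and let $K_j$ be the class of $y_j$. The function $d_K^+$ is constant on $K_j$, and this constant tends to the common minimum. Hence $K_j\cap Z_1$ shrinks to $c_1$ and $K_j\cap Z_2$ shrinks to $c_2$. For equivalent regular points $x\in Z_1$ and $x'\in Z_2$, it follows that
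\[
|x-c_1|=\lim_jd^-_{K_j}(x)=\lim_jd^-_{K_j}(x')=|x'-c_2|.
\]

Translate so that $c_1$ and $c_2$ are the origins. Lemma~\ref{lem:partner}, with $U$ the regular set of $Z_2$, now gives the statement for almost every $x$. Any other $x$ is a limit of such tuples. The corresponding tuples $x'$ are bounded, and any of their limit points has the required properties.
\end{proof}

\subsection{Rigid point clouds}\label{sec:rigid}

A minimum spanning tree carries inequalities as well as lengths: points cannot be closer than the scale at which their components merge. Prescribed norms keep the points from spreading out. Together, these constraints can leave no room to move.

\begin{definition}
A finite set $X=\{x_1,\ldots,x_k\}\subset\bR^d$ is \emph{rigid} if every tuple $x'$ with $\ell(x')=\ell(x)$ and $|x_i'|=|x_i|$ for all $i$ is an enumeration of $TX$ for some $T\in O(d)$.
\end{definition}

By a \emph{regular simplex} we mean unit vectors $v_0,\ldots,v_d$ with $v_i\cdot v_j=-1/d$ for $i\neq j$. A regular simplex is rigid. Indeed, unit vectors $x_i'$ with the same PD have the same smallest pairwise distance, so $x_i'\cdot x_j'\le-1/d$ for $i\ne j$. The inequality $|\sum_ix_i'|^2\ge0$ forces equality throughout.

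\begin{lemma}\label{lem:rigid}
Let $q\ge1$ and let $E\subset(\bR^d)^q$ be a null set. There are a rigid set $X$ and points $z_1,\ldots,z_q\in X$ such that $(z_1,\ldots,z_q)\notin E$ and each $z_j$ is the only point of $X$ with its norm.
\end{lemma}

We prove Lemma~\ref{lem:rigid} in Appendix~\ref{app:rigid}, by surrounding a regular simplex with successively larger, nearly regular simplices. We will apply it to the following null set.

\begin{lemma}\label{lem:witness}
Let $f$ and $h$ be real-analytic on $\bR^d$, with $f\ne h\circ T$ for all $T\in O(d)$. Let $q=\dim O(d)+1$. Then the set
\[
E=\bigl\{(z_1,\ldots,z_q):\text{there is }T\in O(d)\text{ with }f(z_j)=h(Tz_j)\text{ for all }j\bigr\}
\]
is null.
\end{lemma}

\begin{proof}
Put $B(T,z)=f(z)-h(Tz)$. For each $T$ this is a nonzero analytic function of $z$, so its zeros have finite order. If $B(T,z_j)=0$ for all $j$, there are therefore multi-indices $\beta_1,\ldots,\beta_q$ with
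\[
\partial_z^{\beta_j}B(T,z_j)=0\quad\text{and}\quad\nabla_z\partial_z^{\beta_j}B(T,z_j)\ne0\qquad(1\le j\le q).
\]
For fixed multi-indices, these conditions define a submanifold of $O(d)\times(\bR^d)^q$ of codimension $q$. Its dimension is $qd-1$, so its projection to $(\bR^d)^q$ is null. Countably many such projections cover $E$.
\end{proof}

\subsection{Identifiability theorems}\label{sec:theorems}

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $f$ and $h$ be real-analytic probability densities on $\bR^d$ that tend to zero at infinity. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The densities $f$ and $h$ are congruent.
\item $\cL_n(f)=\cL_n(h)$ for all $n$.
\item $\cL_n(f)=\cL_n(h)$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii). Assume (iii), and translate $f$ and $h$ as in Lemma~\ref{lem:radial}. Suppose they are not congruent. Let $E$ be the null set of Lemma~\ref{lem:witness}, and take $X$ and $z_1,\ldots,z_q$ from Lemma~\ref{lem:rigid}.

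Apply Lemma~\ref{lem:radial} to an enumeration $x$ of $X$. Since $X$ is rigid, the resulting tuple $x'$ enumerates $TX$ for some $T\in O(d)$. The only point of $TX$ with norm $|z_j|$ is $Tz_j$. Hence $h(Tz_j)=f(z_j)$ for all $j$. This says that $(z_1,\ldots,z_q)\in E$, a contradiction.
\end{proof}

We now pass from diagrams to images. Let $\cW$ be the set of bounded $C^1$ weighting functions with bounded derivative. It is a complete metric space under the $C^1$ norm, and its elements satisfy the conditions that \citet{adams} impose for stability.

\begin{theorem}\label{thm:images}
Let $d\ge2$ and let $f,h\in\cF_d$ be non-congruent. There is $n_0=n_0(f,h)$ with the following properties, for every variance $\sigma^2>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $n\ge n_0$. For every positive weighting function and every grid with at least $2n-2$ pixels, the $H_0$ PI of $n$ independent points has different laws under $f$ and $h$.
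\item Fix any single pixel. There is a dense $G_\delta$ subset of $\cW$, depending on $f$, $h$, $\sigma$, and the pixel, such that for $w$ in this subset the value of the pixel has different laws under $f$ and $h$ for every $n\ge n_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} there is $n_0$ such that $\cL_n(f)\ne\cL_n(h)$ for all $n\ge n_0$. Almost surely all entries of $\ell$ are positive. In case (a), the map $I$ is continuous, and by Lemma~\ref{lem:pixels} it is injective on the $\sigma$-compact set of such lists. It thus has a Borel inverse on its image, which proves (a).

For (b), let $P$ be the pixel and put $\psi(t)=\int_Pg_t$. This function is smooth, with values in $(0,1)$. The value of the pixel is the bounded random variable $I_w=\sum_jw(\ell_j)\psi(\ell_j)$. Fix $n\ge n_0$, and for $m\ge1$ put
\[
\Delta_m(w)=\bE_fI_w^m-\bE_hI_w^m.
\]
Suppose every $\Delta_m$ vanishes on $\cW$. Taking $w=\varphi/\psi$, we find that $\sum_j\varphi(\ell_j)$ has the same law under $f$ and $h$ for every nonnegative $\varphi\in C^1_c((0,\infty))$. The point process $\sum_j\delta_{\ell_j}$ then has the same Laplace functional under both densities. This contradicts $\cL_n(f)\ne\cL_n(h)$.

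So $\Delta_m(w_0)\ne0$ for some $m$ and some $w_0\in\cW$. The set $\{\Delta_m\ne0\}$ is open in $\cW$. It is also dense, because for $s\ge0$ the function $s\mapsto\Delta_m(w+sw_0)$ is a polynomial with leading coefficient $\Delta_m(w_0)$. Intersect these sets over $n\ge n_0$ and apply Baire's theorem.
\end{proof}

Finally, we return to noisy shapes. Let $\gamma_\eta$ be the centered Gaussian density on $\bR^d$ with covariance $\eta^2I$. A point drawn from a probability measure $\nu$ and perturbed by independent noise of level $\eta$ has density $\nu*\gamma_\eta$.

\begin{theorem}\label{thm:noise}
Let $d\ge2$, let $\eta>0$, and let $\nu$ and $\nu'$ be any two non-congruent Borel probability measures on $\bR^d$. Then $\cL_n(\nu*\gamma_\eta)\ne\cL_n(\nu'*\gamma_\eta)$ for all sufficiently large $n$, and both conclusions of Theorem~\ref{thm:images} hold for these two densities.
\end{theorem}

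\begin{proof}
The function $\nu*\gamma_\eta$ extends to an entire function, and it tends to zero at infinity in $\bR^d$ by dominated convergence. So it belongs to $\cF_d$. Convolution with $\gamma_\eta$ commutes with isometries. It is injective because the Fourier transform of $\gamma_\eta$ has no zeros. The two densities are therefore non-congruent, and Theorems~\ref{thm:main} and~\ref{thm:images} apply.
\end{proof}

\begin{rem}
For compactly supported shapes the noise level is determined as well. If $\nu*\gamma_\eta$ and $\nu'*\gamma_{\eta'}$ are congruent and $\eta<\eta'$, then $\nu$ is congruent to $\nu'*\gamma_\tau$ with $\tau^2=\eta'^2-\eta^2$. Such a measure does not have compact support.
\end{rem}

\section{Examples}\label{sec:examples}

The theorems above use noise, unbounded sample sizes, and entire laws. We give one example for each of these features.

\subsection{Shapes that are distinguished only after noise is added}

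\begin{proposition}\label{prop:nine}
There are two non-congruent probability measures on nine points of $\bR^8$ for which the Vietoris--Rips PDs of $n$ independent points, in all homological dimensions jointly, have the same law for every $n$.
\end{proposition}

\begin{proof}
Perturb a regular simplex to obtain nine points of $\bR^8$, indexed by the vertices of a $9$-cycle, with distance $1$ between neighbors and $1+\delta$ between all other pairs. This is possible for small $\delta>0$. Choose distinct $a,b,c>0$ with $a+b+c=1/3$. Let the two measures have masses, in cyclic order,
\[
(a,b,a,b,c,a,b,c,c)\qquad\text{and}\qquad(c,c,a,b,c,a,b,a,b).
\]
A congruence must rotate or reflect the cycle. In both cyclic words every $a$ is followed by $b$, which fails in their reversals. The unique occurrence of $cc$ is followed by $aba$ in the first word and by $abc$ in the second. So the measures are not congruent.

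The PDs of a sample depend only on the number $v$ of occupied vertices and the number $e$ of edges of the cycle between them. For masses $m_1,\ldots,m_9$, summing over the occupied set gives
\[
\sum_{n\ge0}\frac{t^n}{n!}\,\bE\bigl[x^vy^e\bigr]=\tr\prod_{i=1}^9M(m_i),
\qquad
M(m)=\begin{pmatrix}1&0\\0&x(\exp(tm)-1)\end{pmatrix}\begin{pmatrix}1&1\\1&y\end{pmatrix}.
\]
With $U=M(a)M(b)$ and $V=M(c)$, the two traces are $\tr(U^2VUV^2)$ and $\tr(V^2UVU^2)$. These agree for all $2\times2$ matrices, by a classical trace identity \citep[see][]{horowitz}. To check it, expand $U^2$ and $V^2$ by the Cayley--Hamilton theorem and use cyclicity of the trace.
\end{proof}

By Theorem~\ref{thm:noise}, Gaussian noise of any positive level makes these two measures distinguishable by $H_0$ alone.

\subsection{No fixed sample size suffices}

The next example is of a standard type in the theory of higher-order autocorrelations.

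\begin{proposition}\label{prop:fixedn}
Let $d\ge2$, $n\ge2$, and $\eta>0$. There are non-congruent compactly supported probability measures $\nu,\nu'$ on $\bR^d$ with $\cL_k(\nu*\gamma_\eta)=\cL_k(\nu'*\gamma_\eta)$ for all $k\le n$.
\end{proposition}

\begin{proof}
On a unit circle in $\bR^d$, let $\nu_\phi$ have density proportional to $3+\cos\vartheta+\cos(n\vartheta+\phi)$. Expand the joint density of $k\le n$ independent angles in a Fourier series, and average over simultaneous rotations. Only terms whose frequencies sum to zero survive. A surviving term that depends on $\phi$ needs at least one frequency $\pm n$ and at least $n$ frequencies $\pm1$, which is impossible. The averaged law is therefore independent of $\phi$. Since the noise is isotropic, so is $\cL_k(\nu_\phi*\gamma_\eta)$.

A congruence from $\nu_0$ to $\nu_\pi$ would preserve the circle and the term $\cos\vartheta$. It would then act as $\vartheta\mapsto\pm\vartheta$, which fixes $\nu_0$. So $\nu_0$ and $\nu_\pi$ are not congruent.
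\end{proof}

\subsection{Mean images do not determine smooth densities}

The last example adapts the classical pair of homometric sets $A+B$ and $A-B$ \citep{rosenblatt}.

\begin{proposition}\label{prop:mean}
For every $d\ge1$ there are two non-congruent, smooth, compactly supported densities on $\bR^d$ whose mean $H_0$ PIs agree for every sample size, grid, variance, and weighting function.
\end{proposition}

\begin{proof}
Let $u$ be a smooth density supported in the unit ball, with mean zero, whose first coordinate has nonzero third moment. Let $c_1,c_2,c_3$ be the points $0$, $10$, $30$ on the first axis, and let $B_i$ be the closed unit ball about $c_i$. Put
\[
f_\pm(x)=\frac13\sum_{i=1}^3u\bigl(\pm(x-c_i)\bigr).
\]
A congruence would fix each $c_i$. It would then preserve the first coordinate, contradicting the condition on the third moment.

The PD of a sample consists of the PDs inside the balls, together with the distances between the samples in consecutive occupied balls. Thus its PI is a sum of terms indexed by pairs $i\le j$. For fixed $n$, the term for $(i,j)$ depends only on the sample points in $B_i\cup B_j$. This includes $(1,3)$, since $B_2$ is empty exactly when all $n$ points lie in $B_1\cup B_3$. The reflection $x\mapsto c_i+c_j-x$ preserves this term, and it exchanges the restrictions of $f_+$ and $f_-$ to $B_i\cup B_j$. Every term therefore has the same mean under both densities.
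\end{proof}

\section{Conclusion}

In dimension at least two, the laws of $H_0$ PDs form a complete isometry invariant of real-analytic densities that tend to zero at infinity. The same is true of $H_0$ PIs with a positive weighting function and enough pixels. For any finite list of pairwise non-congruent shapes sampled with the same Gaussian noise, every sufficiently large sample size gives pairwise different laws of such images. In this model, higher homological dimensions may improve statistical efficiency, but they are not needed for identifiability.

Several questions remain open. The proof relies on rare configurations, and it gives no bound on $n_0(f,h)$ or on the distance between the two laws. By Proposition~\ref{prop:fixedn}, any bound on $n_0$ must depend on the pair. We do not know whether one fixed grid and one fixed Lipschitz weighting function can serve all pairs. We have not treated $d=1$ or densities that are merely smooth, and Proposition~\ref{prop:nine} shows that some hypothesis on the measures is necessary. Finally, the densities in Proposition~\ref{prop:mean} are not analytic, so it remains possible that mean PIs determine every noisy shape.

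\appendix

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

We build a rigid set in layers. Each layer consists of $d+1$ points, one far out above each facet of the previous layer. The first subsection shows that adding a layer preserves rigidity. The second shows that two layers give enough freedom to move one point through an open set.

\subsection{Adding one layer}

Call a tuple $(p_0,\ldots,p_d)$ \emph{$\epsilon$-regular} if there are $\lambda>0$ and a regular simplex $(v_i)$ with $|p_i/\lambda-v_i|<\epsilon$ for all $i$. We always take $\epsilon$ so small that the $p_i$ span a simplex with the origin in its interior. Define vectors $a_i$ and $b_i$, and lines $y_i(\cdot)$, by
\[
a_i\cdot p_l=1,\qquad 2\,b_i\cdot p_l=|p_l|^2\quad(l\ne i),\qquad\qquad y_i(s)=b_i+s\,a_i.
\]
We call the $a_i$ the \emph{polar vectors}. The point $y_i(s)$ is the unique solution $y$ of
\begin{equation}\label{eq:axis}
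|y-p_l|^2=|y|^2-2s\qquad(l\ne i).
\end{equation}
We have $a_i\cdot x<1$ if $x=p_i$ or if $x$ is interior to the simplex. If $p_i=\lambda v_i$ for all $i$, then $a_i=-d\,v_i/\lambda$.

\begin{definition}
A rigid set $X$ is \emph{$\epsilon$-capped} if it contains an $\epsilon$-regular tuple $(p_i)$, its other points are interior to the simplex on the $p_i$, and one of the following holds:
\begin{enumerate}[label=(\Alph*)]
\item the norms $|a_i|$ are pairwise distinct;
\item $X$ is a regular simplex.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:layer}
For every $\epsilon'>0$ there is $\epsilon>0$ with the following property. Let $X$ be $\epsilon$-capped, and put $R=\max_{x\in X}|x|$. There is a nonempty open set of parameters $(s_0,\ldots,s_d)$ for which, with $y_i=y_i(s_i)$, the set $X\cup\{y_0,\ldots,y_d\}$ is $\epsilon'$-capped of type \textup{(A)}, and the norms $|y_i|$ are pairwise distinct and greater than $R$.
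\end{lemma}

\begin{proof}
\emph{Choice of parameters.} Order the indices so that $|a_0|\ge\cdots\ge|a_d|$. For $s_i>0$, put $r_i=(|y_i|^2-2s_i)^{1/2}$. We require these numbers to be real and positive, and we impose the following open conditions.
\begin{enumerate}[label=(C\arabic*)]
\item $2x\cdot y_i<|x|^2+2s_i$ for all $x\in X\setminus\{p_l:l\ne i\}$.
\item $r_0>2R$. For $j<i$, both $r_i>|y_j|+R$ and $|y_i-y_j|>r_i$.
\item For all $i$ and all $j\ne l$, both $y_j(s_i)\cdot y_l(s_i)<0$ and $|y_j(s_i)|^2<\frac{11}{10}|y_i|^2$.
\item $|y_j(s_i)-y_j(s_l)|+\frac15|y_i|<r_i$ for all $i,j,l$.
\item In case (A), $|y_j(s_i)|<|y_i|$ for $j>i$.
\item The tuple $(y_i)$ is $\epsilon'$-regular, and $X$ is interior to its simplex.
\item Let $a_i'$ be the polar vectors of $(y_i)$, and write $a_i'=\sum_{j\ne i}c_{ij}y_j$. Then $c_{ij}>0$ and $a_i'\cdot a_j>0$ for $j\ne i$.
\end{enumerate}

To satisfy them, fix $1=t_0<t_1<\cdots<t_d$ and put $s_i=\Lambda t_i/|a_i|$. As $\Lambda\to\infty$,
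\[
\frac{y_j(s_i)}{\Lambda}\to\frac{t_i\,a_j}{|a_i|},\qquad\frac{r_i}{\Lambda}\to t_i,\qquad\frac{|y_i|}{\Lambda}\to t_i.
\]
For large $\Lambda$ we obtain (C1) from $a_i\cdot x<1$, the first two inequalities of (C2) from the ordering of the $t_i$, and (C5) from the ordering of the $|a_i|$.

If $\epsilon$ is small and $t_d$ is close to $1$, then $t_ia_j/|a_i|$ is as close as we like to $-v_j$, for all $i$ and $j$. Since $v_i\cdot v_j<0$ and $|v_i-v_j|>\sqrt2$ for $i\neq j$, this gives the rest of (C2), as well as (C3), (C4), and (C6). It also gives (C7) by continuity. Indeed, if $y_j/\Lambda=a_j/|a_j|=-v_j$ for all $j$, then $a_i'=d\,v_i/\Lambda$, $c_{ij}=d/\Lambda^2$, and $a_i'\cdot a_j=|a_j|/\Lambda$.

Differentiating the equations $a_i'\cdot y_l=1$ gives
\[
\frac{\partial|a_i'|^2}{\partial s_j}=-2c_{ij}\,(a_i'\cdot a_j)\ne0\qquad(j\ne i),
\]
whereas $a_j'$ does not depend on $s_j$. Hence the norms $|a_i'|$ are pairwise distinct on an open dense subset of the parameters satisfying (C1)--(C7). We restrict to that subset. Since $|y_i|>r_i$, condition (C2) gives $R<|y_0|<\cdots<|y_d|$. It remains to prove rigidity.

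\medskip
\emph{Identifying the long edges.} Put $X_i=X\cup\{y_j:j<i\}$. For any tuple with the same norms as $X_i$, all entries of the PD are less than $r_i$. To see this, join a point of norm at most $R$ to all the others and use (C2). By \eqref{eq:axis}, (C1), and (C2), we have $\dist(y_i,X_i)=r_i$. So \ref{L2} gives
\[
\ell(X_{d+1})=(\ell(X),r_0,\ldots,r_d).
\]

Let $(x',y_0',\ldots,y_d')$ have the same norms and the same PD as $X_{d+1}$. Apply \ref{L2} for $i=d,d-1,\ldots,0$ in turn. We find that each $y_i'$ is at distance exactly $r_i$ from the set of points before it, and that $\ell(x')=\ell(X)$. Since $X$ is rigid, we may apply an orthogonal map and assume that $x'$ enumerates $X$.

\medskip
\emph{Locating the new points.} We show by induction on $i$ that $y_i'=y_{\kappa(i)}(s_i)$, where the indices $\kappa(i)$ are distinct and $\kappa(i)=i$ in case (A).

Since $|y_i'|=|y_i|$ and $|y_i'-p_l|\ge r_i$, the point $y_i'$ lies in the polytope
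\[
\{y:2\,p_l\cdot y\le|p_l|^2+2s_i\ \text{ for }0\le l\le d\}.
\]
This polytope is bounded, and its vertices are among the points $y_j(s_i)$. So $y_i'$ is a convex combination $\sum_j\lambda_jy_j(s_i)$. By (C3),
\begin{equation}\label{eq:convex}
|y_i|^2=|y_i'|^2\le\sum_j\lambda_j^2\,|y_j(s_i)|^2\le\tfrac{11}{10}\,|y_i|^2\max_j\lambda_j.
\end{equation}
Thus $\mu=1-\lambda_j\le1/11$ for some $j$, and for this $j$,
\[
|y_i'-y_j(s_i)|\le2\mu\sqrt{11/10}\;|y_i|\le\tfrac15|y_i|.
\]
If $j=\kappa(l)$ for some $l<i$, then (C4) gives $|y_i'-y_l'|<r_i$, which is false. So the index $j$ has not been used.

In case (A), this means $j\ge i$, and so $|y_j(s_i)|\le|y_i|$ by (C5). In case (B), $|y_j(s_i)|=|y_i|$ by symmetry. The first inequality in \eqref{eq:convex} now gives
\[
1\le(1-\mu)^2+\tfrac{11}{10}\mu^2.
\]
For $0\le\mu\le1/11$ this forces $\mu=0$. Hence $y_i'=y_j(s_i)$, and in case (A) condition (C5) gives $j=i$. This completes the induction.

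In case (A) we have shown that $y_i'=y_i$ for all $i$. In case (B), the orthogonal map with $p_i\mapsto p_{\kappa(i)}$ preserves $X$ and sends each $y_i$ to $y_i'$. In both cases $X_{d+1}$ is rigid.
\end{proof}

\subsection{Adding a free point}

\begin{lemma}\label{lem:free}
For every $\epsilon''>0$ there is $\epsilon>0$ with the following property. If $X$ is $\epsilon$-capped, there is a nonempty open set $\Omega\subset\bR^d$ such that each $z\in\Omega$ lies in $X^z\setminus X$ for some $\epsilon''$-capped set $X^z\supset X$. The points of $X^z\setminus X$ have pairwise distinct norms, all greater than the norms in $X$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:layer} to choose $\epsilon'$ from $\epsilon''$, and then $\epsilon$ from $\epsilon'$. Add a first layer $y_j^\circ=y_j(s_j^\circ)$, and then a second layer with parameters $\tau^\circ$. The conditions (C1)--(C7) and the distinctness of the polar norms, for both layers, are open in the two sets of parameters jointly. So every $(s,\tau)$ near $(s^\circ,\tau^\circ)$ gives an $\epsilon''$-capped set with the required norms.

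Let $z^\circ$ be the point of the second layer that lies above the facet opposite $y_0^\circ$. It has a common distance $r$ from $y_1^\circ,\ldots,y_d^\circ$. Taking the second layer sufficiently far out, we make the direction of each $z^\circ-y_j^\circ$ as close as we like to that of $a_0'$. By (C7), we may therefore assume
\[
(z^\circ-y_j^\circ)\cdot a_j>0\qquad(1\le j\le d).
\]
By the implicit function theorem, for $z$ near $z^\circ$ there are $s_j$ near $s_j^\circ$ with $|z-y_j(s_j)|=r$ for $1\le j\le d$. Apply \eqref{eq:axis} to this perturbed first layer. It shows that $z$ is the corresponding point of the second layer when its parameter is $(|z|^2-r^2)/2$, which is close to the original value. Keep all the other parameters fixed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
We may assume that $E$ is Borel. Choose a small $\epsilon_q$, and then choose $\epsilon_{q-1},\ldots,\epsilon_0$ successively by Lemma~\ref{lem:free}. Start with a regular simplex, which is $\epsilon_0$-capped.

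Suppose we have an $\epsilon_{j-1}$-capped set containing $z_1,\ldots,z_{j-1}$, and that the section of $E$ over these points is null. By Fubini's theorem, the section over $(z_1,\ldots,z_j)$ is null for almost every $z_j$. For $j=q$, this means $(z_1,\ldots,z_q)\notin E$. Choose such a $z_j$ in the open set given by Lemma~\ref{lem:free}, and pass to the corresponding $\epsilon_j$-capped set.

After $q$ steps we have a rigid set. All the added points have pairwise distinct norms greater than $1$, so each $z_j$ is the only point with its norm.
\end{proof}

\end{document}
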